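\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hw}{\widehat{w}}

\title{An Elementary Convergence Proof for the Small Phase Iteration\\ on Feedback-Type Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Xie, Chen and Qiu. The theorem concerns the iterative solution of feedback-type linear equations with one sectorial and one semi-sectorial matrix under the small phase condition. Both parameter ranges and the error bound are retained. Strict accretivity of the preconditioned matrix follows from a discriminant, the step-size condition from a scalar inequality, and the error bound from one average over the unit circle. The proof uses no matrix decomposition, no Schur complement, and no appeal to Berger's power inequality. Separately, we show that the admissible step sizes always give a contraction in the spectral norm. We also show that, with a rescaled loop and a different range for the preconditioning parameter, the sectorial matrix may be quasi-sectorial and no nullspace reduction is needed.
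\end{abstract}

\noindent\textit{Key words:} Feedback-type equation, small phase condition, numerical radius, accretive matrix, iterative method.

\section{Introduction}

At a fixed frequency, the signals in a feedback loop of two linear systems are related by an equation
\begin{equation}\label{eq:feedback}
\begin{bmatrix} I & H\\ -G & I\end{bmatrix}
\begin{bmatrix} u_1\\ u_2\end{bmatrix}
=\begin{bmatrix} w_1\\ w_2\end{bmatrix},
\end{equation}
where $G,H\in\C^{n\times n}$ and $w_1,w_2\in\C^n$ are given. For networks with many nodes, $G$ and $H$ tend to be sparse, so one would like to find $u_1,u_2$ by matrix--vector products alone.

Two conditions are known to make \eqref{eq:feedback} uniquely solvable. The small gain condition $\|G\|\|H\|<1$ \cite{Zames} comes with a fixed-point iteration. The small phase condition \cite{WCKQ,WMCQ} restricts the directions of the numerical ranges of $G$ and $H$ and allows arbitrary gains. An iteration for it was recently found by Xie, Chen and Qiu \cite{XCQ}. For sectorial $G$ and semi-sectorial $H$, they combine two forms of \eqref{eq:feedback} into an equation with a strictly accretive matrix and take forward steps on it. Their main theorem \cite[Theorem~1]{XCQ} gives explicit parameter ranges and an error bound in terms of the numerical radius, in the spirit of \cite{Eiermann}.

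The proof in \cite{XCQ} is, to our knowledge, the only one available. It obtains strict accretivity from two unitary diagonalizations, a Schur complement, and a norm criterion for block positivity. The step size comes from a planar construction. The error bound is taken from two quoted results: the comparison between the norm and the numerical radius, and the power inequality that Berger \cite{Berger} established by dilation theory.

This paper proves the same theorem without quoting any of these results. The simplification has three parts. First, the error bound is obtained directly by testing the numerical range on one polynomial vector. Second, the step-size condition is checked by one inequality between complex numbers. Third, strict accretivity is reduced to the positivity of a quadratic form in two real variables. The iteration and the theorem are due to \cite{XCQ}, and the tools are classical; Remarks~\ref{rem:power}--\ref{rem:known} identify their sources.

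Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:radius} treats equations with strictly accretive matrices, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:further} contains two additional results on which that proof does not depend. Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $j=\sqrt{-1}$, $A^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm and the spectral norm. For a square matrix $A$, put $\re(A)=(A+A^*)/2$ and $\mu(A)=\lambda_{\max}(\re(A))$. Hermitian matrices are compared in the positive semidefinite order.

\section{Preliminaries}\label{sec:prelim}

Our terminology follows \cite{WMCQ,XCQ}. The numerical range of $A$ is the compact set $W(A)=\{x^*Ax:\|x\|=1\}$, and the numerical radius is $w(A)=\max_{z\in W(A)}|z|$. Note that $\mu(A)=\max_{z\in W(A)}\re z$. We call $A$ accretive if $\re(A)\geq0$ and strictly accretive if $\re(A)>0$. For $0\leq\psi<\frac{\pi}{2}$, let
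\[
S_\psi=\{re^{j\phi}: r\geq 0,\ |\phi|\leq\psi\}.
\]

A matrix $A$ is semi-sectorial if some rotation $e^{j\phi}A$ is accretive. It is quasi-sectorial if some rotation of $W(A)$ lies in a sector $S_\psi$, and sectorial if in addition $0\notin W(A)$. For a nonzero semi-sectorial $A$, the phases $\underline{\phi}(A)\leq\overline{\phi}(A)$ are the endpoints of a shortest interval containing an argument of every nonzero point of $W(A)$. The phase center and the field angle are
\[
\gamma(A)=\tfrac12\big(\overline{\phi}(A)+\underline{\phi}(A)\big)\in[-\pi,\pi),\qquad
\delta(A)=\overline{\phi}(A)-\underline{\phi}(A).
\]
If $T$ is strictly accretive, then $W(T)$ is a compact subset of the open right half-plane. Hence $T$ is nonsingular, $\delta(T)<\pi$, and
\begin{equation}\label{eq:sector}
W(e^{-j\gamma(T)}T)\subset S_{\delta(T)/2}\setminus\{0\}.
\end{equation}

The small phase condition, which is vacuous if $G$ or $H$ is zero, reads
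\begin{equation}\label{eq:phase}
\overline{\phi}(G)+\overline{\phi}(H)<\pi,\qquad
\underline{\phi}(G)+\underline{\phi}(H)>-\pi .
\end{equation}
Its only role is to provide a rotation. Let $G$ be quasi-sectorial and $H$ semi-sectorial. The intervals
\[
\big(-\tfrac{\pi}{2}-\underline{\phi}(G),\ \tfrac{\pi}{2}-\overline{\phi}(G)\big)
\quad\text{and}\quad
\big[\,\overline{\phi}(H)-\tfrac{\pi}{2},\ \underline{\phi}(H)+\tfrac{\pi}{2}\,\big]
\]
are nonempty, and \eqref{eq:phase} says that they meet. (For a zero matrix, replace the corresponding interval by $\mathbb{R}$.) For a common point $\phi_0$, the matrix $e^{-j\phi_0}H$ is accretive and $W(e^{j\phi_0}G)\subset S_\psi$ for some $\psi<\frac{\pi}{2}$. If $G$ is sectorial, $e^{j\phi_0}G$ is then strictly accretive.

\section{Numerical Radius and Convergence of Iterations}\label{sec:radius}

\subsection{A bound on matrix powers}

\begin{lemma}\label{lem:power}
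For every square matrix $A$ and every integer $k\geq1$, we have $\|A^k\|\leq 2w(A)^k$.
\end{lemma}

\begin{proof}
Take $r>w(A)$ and put $C=A/r$, so that $I-\zeta C$ is accretive whenever $|\zeta|=1$. Given a vector $x$, let
\[
y(\zeta)=x+\zeta Cx+\dots+\zeta^{k-1}C^{k-1}x+\tfrac12\zeta^kC^kx .
\]
Multiplication by $I-\zeta C$ telescopes this sum:
\[
(I-\zeta C)y(\zeta)=x-\tfrac12\zeta^kC^kx-\tfrac12\zeta^{k+1}C^{k+1}x .
\]
The powers of $\zeta$ are orthonormal on the unit circle, and only $\zeta^0$ and $\zeta^k$ occur in both displays. Therefore
\[
0\leq\frac{1}{2\pi}\int_0^{2\pi}\re\big[y(e^{jt})^*(I-e^{jt}C)y(e^{jt})\big]\,dt
=\|x\|^2-\tfrac14\|C^kx\|^2 .
\]
Thus $\|A^k\|\leq2r^k$. Let $r$ decrease to $w(A)$.
\end{proof}

\begin{remark}\label{rem:power}
The inequality is well known. It is usually deduced from $\|A^k\|\leq2w(A^k)$ and Berger's inequality $w(A^k)\leq w(A)^k$, of which Pearcy \cite{Pearcy} gave an elementary proof. The argument above needs neither. Averaging over the circle is a standard device: it amounts to evaluating the block tridiagonal form of \cite[Theorem~2]{BJ} at one vector. As far as we recall, test vectors of this kind also underlie Crabb's study of the equality case \cite{Crabb}. We claim no novelty for the lemma or the device.
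\end{remark}

\subsection{Equations with strictly accretive matrices}

\begin{lemma}\label{lem:step}
Let $T$ be strictly accretive, $B=e^{-j\gamma(T)}T$, and $0<\alpha<(1+\cos\delta(T))/\mu(B)$. Then $w(I-\alpha B)<1$. Moreover, for all $b$ and $x(0)$, the iteration
\[
x(k+1)=(I-\alpha B)x(k)+\alpha e^{-j\gamma(T)}b
\]
converges to $x^\star=T^{-1}b$, and $\|x(k)-x^\star\|\leq2[w(I-\alpha B)]^k\|x(0)-x^\star\|$.
\end{lemma}

\begin{proof}
Write $\delta=\delta(T)$ and let $z\in W(B)$. By \eqref{eq:sector}, $0<|z|\cos\frac{\delta}{2}\leq\re z\leq\mu(B)$. Since $1+\cos\delta=2\cos^2\frac{\delta}{2}$,
\[
\alpha|z|^2<\frac{2|z|^2\cos^2\frac{\delta}{2}}{\mu(B)}\leq\frac{2(\re z)^2}{\mu(B)}\leq2\re z ,
\]
which is equivalent to $|1-\alpha z|<1$. As $W(B)$ is compact, $w(I-\alpha B)<1$. Finally, $x^\star$ is a fixed point, so $x(k)-x^\star=(I-\alpha B)^k(x(0)-x^\star)$, and Lemma~\ref{lem:power} gives the bound.
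\end{proof}

\section{Feedback Equations under Small Phase Condition}\label{sec:main}

For $\phi_0\in\mathbb{R}$, put $\hG=e^{j\phi_0}G$ and $\hH=e^{-j\phi_0}H$. Multiplying the second row of \eqref{eq:feedback} by $e^{j\phi_0}$ gives the equivalent equation
\begin{equation}\label{eq:rotated}
\hF\hu=\hw,\qquad
\hF=\begin{bmatrix} I&\hH\\ -\hG& I\end{bmatrix},\quad
\hu=\begin{bmatrix}u_1\\ e^{j\phi_0}u_2\end{bmatrix},\quad
\hw=\begin{bmatrix}w_1\\ e^{j\phi_0}w_2\end{bmatrix}.
\end{equation}
The preconditioner of \cite{XCQ} and the resulting matrix are
\begin{equation}\label{eq:T}
P_\theta=\begin{bmatrix}\theta I&-(1-\theta)I\\ (1-\theta)I&\theta I\end{bmatrix},\qquad
T_\theta=P_\theta\hF
=\theta\begin{bmatrix} I&\hH\\ -\hG& I\end{bmatrix}
+(1-\theta)\begin{bmatrix}\hG&-I\\ I&\hH\end{bmatrix}.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{XCQ}}]\label{thm:main}
Suppose that $G$ is sectorial, $H$ is semi-sectorial, and \eqref{eq:phase} holds. Take any $\phi_0$ for which $\hG$ is strictly accretive and $\hH$ is accretive, and put
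\[
g=\lambda_{\min}(\re(\hG)),\qquad h=\lambda_{\min}(\re(\hH)),\qquad
c=\Big\|\frac{\hH-\hG^*}{2}\Big\|.
\]
Let $0<\theta<\theta_0$, where
\[
\theta_0=\begin{cases}1,& c\leq1,\\[2pt] \dfrac{g+h}{g+h+c^2-1},& c>1.\end{cases}
\]
\begin{enumerate}
\item[(i)] The matrix $T_\theta$ is strictly accretive.
\item[(ii)] Equation \eqref{eq:rotated} has a unique solution $\hu^\star$. For any $0<\alpha<\dfrac{1+\cos\delta(T_\theta)}{\mu(e^{-j\gamma(T_\theta)}T_\theta)}$ and any $\hu(0)$, the iteration
\[
\hu(k+1)=\big(I-\alpha e^{-j\gamma(T_\theta)}T_\theta\big)\hu(k)+\alpha e^{-j\gamma(T_\theta)}P_\theta\hw
\]
converges to $\hu^\star$, with
\[
\|\hu(k)-\hu^\star\|\leq2\big[w(I-\alpha e^{-j\gamma(T_\theta)}T_\theta)\big]^k\|\hu(0)-\hu^\star\| .
\]
The solution of \eqref{eq:feedback} is $u_1=\hu_1^\star$, $u_2=e^{-j\phi_0}\hu_2^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): We have $g>0$, $h\geq0$ and $0<\theta<1$. For $x=\left[\begin{smallmatrix}x_1\\x_2\end{smallmatrix}\right]$, \eqref{eq:T} gives
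\begin{equation}\label{eq:form}
\re(x^*T_\theta x)=\theta\Big(\|x\|^2+\re\big[x_1^*(\hH-\hG^*)x_2\big]\Big)
+(1-\theta)\re\big[x_1^*\hG x_1+x_2^*\hH x_2\big].
\end{equation}
Put $p=\theta+(1-\theta)g>0$ and $q=\theta+(1-\theta)h>0$. By the Cauchy--Schwarz inequality,
\[
\re(x^*T_\theta x)\geq p\|x_1\|^2-2\theta c\|x_1\|\|x_2\|+q\|x_2\|^2 .
\]
This quadratic form in $(\|x_1\|,\|x_2\|)$ is positive definite, because $(1-\theta)^2gh\geq0$ and hence
\[
pq-\theta^2c^2\geq\theta\big[g+h-\theta(g+h+c^2-1)\big]\geq\theta(g+h)\Big(1-\frac{\theta}{\theta_0}\Big)>0 .
\]

(ii): By (i), $T_\theta=P_\theta\hF$ is nonsingular, and so is its factor $\hF$. Thus \eqref{eq:rotated} has a unique solution $\hu^\star$, and $T_\theta\hu^\star=P_\theta\hw$. Apply Lemma~\ref{lem:step} with $T=T_\theta$ and $b=P_\theta\hw$. The last assertion is the change of variables in \eqref{eq:rotated}.
\end{proof}

\begin{remark}\label{rem:compare}
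The proof of Lemma~\ref{lem:step} is an algebraic form of the geometric argument for \cite[Lemma~8]{XCQ}. The inequality $pq>\theta^2c^2$ is also where the matrix computation in \cite[Appendix~A]{XCQ} ends; working with the quadratic form reaches it at once.
\end{remark}

\begin{example}
The estimate in (i) can be exact. Let $n=1$, $G=1$, $H=js$ with $s>\sqrt3$, and $\phi_0=0$. Then $c^2=(1+s^2)/4>1$, $\theta_0=1/c^2$, and $\det\re(T_\theta)=\theta(1-\theta c^2)$. So $T_\theta$ is not strictly accretive for any $\theta\in[\theta_0,1)$.
\end{example}

\section{Further Results}\label{sec:further}

Both results of this section rest on the following inequality, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:coco}
If $W(B)\subset S_\psi$ with $0\leq\psi<\frac{\pi}{2}$, then $B^*B\leq\mu(B)\sec^2\!\psi\,\re(B)$.
\end{lemma}

\subsection{Contraction in norm}

For general matrices, $w(A)<1$ is weaker than $\|A\|<1$, and this motivates its use in \cite{XCQ}. For the step sizes considered here, the stronger property holds as well.

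\begin{proposition}\label{prop:norm}
Under the assumptions of Lemma~\ref{lem:step}, $\|I-\alpha B\|<1$.
\end{proposition}

\begin{proof}
Let $\psi=\delta(T)/2$, so that $\alpha\mu(B)\sec^2\psi<2$. By \eqref{eq:sector}, $\re(B)>0$ and Lemma~\ref{lem:coco} applies. Hence
\[
(I-\alpha B)^*(I-\alpha B)\leq I-\alpha\big(2-\alpha\mu(B)\sec^2\psi\big)\re(B)<I .\qedhere
\]
\end{proof}

In particular, any nonzero error in Theorem~\ref{thm:main}(ii) strictly decreases in norm at the next step. The numerical radius may still give a smaller geometric factor than the norm.

\subsection{The quasi-sectorial case}

When $G$ is only quasi-sectorial, the method of \cite{XCQ} first computes and removes the nullspace of $G$. A scaling like the one used there for the small gain iteration makes this step unnecessary.

\begin{proposition}\label{prop:quasi}
Suppose that $G$ is quasi-sectorial, $H$ is semi-sectorial, and \eqref{eq:phase} holds. Take $\phi_0$ and $\psi<\frac{\pi}{2}$ such that $W(e^{j\phi_0}G)\subset S_\psi$ and $e^{-j\phi_0}H$ is accretive, and take $\sigma>0$ with $\sigma\geq\|H\|$. In \eqref{eq:rotated} and \eqref{eq:T}, use
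\[
\hG=\sigma e^{j\phi_0}G,\quad \hH=\sigma^{-1}e^{-j\phi_0}H,\quad
\hu_2=\sigma e^{j\phi_0}u_2,\quad \hw_2=\sigma e^{j\phi_0}w_2 ,
\]
and put $\kappa=\mu(\hG)\sec^2\psi$. Then, for $0<\theta<2/(2+\kappa)$, statements (i) and (ii) of Theorem~\ref{thm:main} hold, with $u_2$ recovered as $\sigma^{-1}e^{-j\phi_0}\hu_2^\star$.
\end{proposition}

\begin{proof}
The scaled equation is again equivalent to \eqref{eq:feedback}. By $\|\hH\|\leq1$ and Lemma~\ref{lem:coco},
\[
|x_1^*\hH x_2|\leq\|x_1\|\|x_2\|,\qquad
|x_1^*\hG^*x_2|\leq\tfrac12\|x_2\|^2+\tfrac12\|\hG x_1\|^2\leq\tfrac12\|x_2\|^2+\tfrac{\kappa}{2}\re(x_1^*\hG x_1).
\]
The identity \eqref{eq:form} holds for arbitrary $\hG$ and $\hH$. Since $\hH$ is accretive and $\theta<1$, it yields
\[
\re(x^*T_\theta x)\geq\theta\Big[\big(\|x_1\|-\tfrac12\|x_2\|\big)^2+\tfrac14\|x_2\|^2\Big]
+\Big(1-\theta-\frac{\theta\kappa}{2}\Big)\re(x_1^*\hG x_1).
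\]
The first term is positive for $x\neq0$ and the second is nonnegative. This proves (i). The proof of (ii) used only (i), so it carries over.
\end{proof}

\begin{remark}\label{rem:known}
For sectorial $B$, Lemma~\ref{lem:coco} also follows from the known inequality $\re(B)^{-1}\leq\sec^2\!\psi\,\re(B^{-1})$; see \cite{Lin}. Our proof uses the standard factorization of a sectorial operator \cite[Section~VI.3]{Kato}. The lemma says that $B$ is cocoercive, and Proposition~\ref{prop:norm} is the usual forward-step estimate for cocoercive operators \cite{RyuYin}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the convergence theorem of \cite{XCQ}, with its original constants, from a discriminant, a scalar inequality, and an average over the unit circle. One further inequality showed that the iteration contracts the Euclidean norm and, after scaling, covers quasi-sectorial $G$ directly. We have not addressed the choice of parameters for fastest convergence, nor compared the speed of the scaled iteration with that of the nullspace reduction.

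\appendix
\section{Proof of Lemma~\ref{lem:coco}}\label{app}

The matrix $B+\varepsilon I$ satisfies the hypothesis for every $\varepsilon>0$, so by continuity we may assume that $R=\re(B)>0$. Write $B=R^{1/2}(I+jK)R^{1/2}$ with $K$ Hermitian. With $y=R^{1/2}x$ we have $x^*Bx=\|y\|^2+j\,y^*Ky$, so the hypothesis gives $\|K\|\leq\tan\psi$. Hence $\|I+jK\|^2=1+\|K\|^2\leq\sec^2\psi$, and
\[
\|Bx\|^2\leq\|R\|\,\|I+jK\|^2\,\|R^{1/2}x\|^2\leq\mu(B)\sec^2\!\psi\;x^*Rx .
\]
This is the asserted inequality.\qed

\end{document}
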